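# Neural Regression Collapse without Unconstrained Features: The Last Layer Aligns with the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural regression collapse includes a law for the last layer, NRC3: the Gram matrix $WW^T$ is proportional to $\Sigma^{1/2}-\sqrt\gamma I$, where $\Sigma$ is the covariance of the targets. This law was derived in the unconstrained feature model (UFM), which has neither inputs nor test data. We determine what replaces it at the global minimizers of ReLU networks trained end to end with weight decay. Suppose that the cost of fitting the targets is dominated by a Gaussian component with covariance $S$, such as label noise. At every depth, the last layer is then governed by a concave spectral function of $S$ and aligns with $S$. Consequently, NRC3 fails under small weight decay whenever $\Sigma$ and $S$ do not commute. With one hidden layer, the Gram matrix concentrates around a deterministic function of $S$, and for bivariate targets NRC3 holds with $S$ in place of $\Sigma$. We then connect collapse to generalization. On noisy data, a network of any architecture that obeys the UFM formulas with $\Sigma$ has no better test error than a constant. A network with one hidden layer that obeys the same formulas with $S$ converges in probability to the Bayes predictor.

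## 1 Introduction

Papyan et al. (2020) discovered that the last layer of a trained classifier settles into a simple geometry, which they named neural collapse. Andriopoulos et al. (2024) found a counterpart for regression with $n$-dimensional targets. The features concentrate on an $n$-dimensional subspace (NRC1), this subspace is the row space of the last-layer matrix $W$ (NRC2), and $WW^T$ is a specific function of the target covariance $\Sigma$ (NRC3). Of the three, NRC3 is the one that ties the geometry to the statistics of the data.

Their explanation uses the UFM, in which the features are free variables with a Euclidean penalty. In a real network, the price of a feature depends on how hard it is to compute from the input. This leaves two questions. Does NRC3 hold for the objective that is actually trained? And, as their conclusion asks, how is regression collapse related to generalization?

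We answer both for global minimizers. We write the targets as an easily fitted part plus a costly Gaussian part with covariance $S$. The main example is a regression function plus label noise, in which case $S$ is the covariance of the Bayes error.

1. **Any depth.** The sum of the rescaled Gram matrix and the training residual covariance asymptotically commutes with $S$ and obeys a variational law in which the easy part does not appear (Theorem 4.1). Hence NRC3 is false in general (Corollary 4.3).
2. **One hidden layer.** The Gram matrix concentrates around a matrix $\Gamma(S)$ that has the eigenvectors of $S$ and is at least as anisotropic as $S^{1/2}$ (Theorem 4.2). For $n=2$, this is NRC3 with $S$ replacing $\Sigma$.
3. **Generalization.** The UFM formulas determine the predictions on new inputs. With $\Sigma$, they rule out generalization. With $S$ and one hidden layer, they force convergence to the Bayes predictor (Section 5).

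Theorems 4.1 and 4.2 are finite-sample statements for arbitrary inputs. They rest on a symmetry. Transforming the Gaussian part by a matrix $A$ with $ASA^T=S$ preserves its law, so the optimal loss barely changes. The trained network can follow this transformation by replacing $W$ with $AW$. If its last layer were misaligned with $S$, some choice of $A$ would lower the loss substantially.

## 2 Related work

The UFM is due to Mixon et al. (2020) and Fang et al. (2021). The closest earlier result is its solution for regression by Andriopoulos et al. (2024). That solution has since been applied to multi-task learning and target whitening (Andriopoulos et al., 2025) and to federated regression (Ma and Obuchi, 2026). Rangamani and Unal (2026) study regression collapse in earlier layers. Dong et al. (2025) observe that feature collapse accompanies poor generalization in regression, and Hui et al. (2022) question the link between collapse and generalization in classification.

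Beyond the one-layer UFM, collapse has been established for classifiers ending in several linear layers (Jacot et al., 2025) and for very deep residual networks (Súkeník et al., 2025). Depth can also make it suboptimal (Súkeník et al., 2024). These results do not give a Gram law for regression. Ziyin et al. (2024) show that minibatch noise couples the layers of linear networks to the label noise covariance. That mechanism is dynamical, whereas ours is a property of the objective.

We use several standard ideas:

- the convex form of training with one hidden layer, and layerwise complexity bounds (Neyshabur et al., 2015; Bach, 2017);
- adding networks by placing them side by side (see Jacot, 2023);
- Fourier estimates for scattered interpolation (Narcowich and Ward, 1991);
- the leave-one-out lemma (Craven and Wahba, 1979);
- the principle, familiar from statistical mechanics, that concentration of a concave function controls its supergradients.

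## 3 Neural regression collapse in end-to-end training

The data are $(x_i,y_i)\in\mathbb R^D\times\mathbb R^n$, $i=1,\dots,M$, and $Y=[y_1\cdots y_M]$. A network of depth $L\ge2$ is
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(l<L),\qquad f(x)=Wh_{L-1}+b,$$
where $\sigma$ is the ReLU. Let $\theta$ collect the hidden weights and biases, and call $|\theta|^2+\|W\|_F^2$ the *penalty*. We use the objective of Andriopoulos et al. (2024), with $\lambda>0$:
$$J(Y)=\min\ \frac1{2M}\sum_{i=1}^M|f(x_i)-y_i|^2+\frac\lambda2\big(|\theta|^2+\|W\|_F^2\big).\tag{1}$$
The minimum is over networks of all widths and is attained (Lemma A.1). Probabilistic statements hold for every measurable choice of minimizer. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.1 Definition of the Gram law

Let $R$ have columns $r_i=y_i-f(x_i)$, and put
$$\Sigma_{\rm res}=\frac1MRR^T,\qquad \mathrm{MSE}=\operatorname{tr}\Sigma_{\rm res},\qquad T=\lambda WW^T+\Sigma_{\rm res}.$$
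For $C\succ0$, define
$$\mathrm{NRC3}(C)=\inf_{0<\gamma<\lambda_{\min}(C)}\left\|\frac{WW^T}{\|WW^T\|_F}-\frac{C^{1/2}-\sqrt\gamma I}{\|C^{1/2}-\sqrt\gamma I\|_F}\right\|_F^2 .$$
The original law requires $\mathrm{NRC3}(\Sigma)\to0$, where $\Sigma$ is the sample covariance of the targets.

The UFM predicts more. If $c<\lambda_{\min}(\Sigma)$ is the product of its two regularization parameters, Corollary 4.2 of Andriopoulos et al. (2024) gives
$$\lambda WW^T=\sqrt c\,(\Sigma^{1/2}-\sqrt c\,I),\qquad \Sigma_{\rm res}=cI.\tag{2}$$
Thus $T=\sqrt c\,\Sigma^{1/2}$ in the UFM. The shift in NRC3 is the training error, which makes $T$ the natural matrix to study.

### 3.2 Targets with an easy part and a costly part

Fix the inputs and let
$$Y=F+S^{1/2}Z.$$
Here $F$ is deterministic, and the $n$ rows of $Z$ are independent $N(0,Q)$ vectors for an arbitrary $M\times M$ covariance $Q$. We write $S=\sum_js_j^2v_jv_j^T$ with orthonormal $v_j$ and $s_1\ge\dots\ge s_n>0$. Independent label noise is the case $Q=I$. Other choices give correlated noise or noiseless random functions.

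Define
$$\Phi(C)=\mathbb E\,J(C^{1/2}Z),\qquad \omega=\sup_{\|V\|_F\le1}J(VQ^{1/2}),\qquad \eta=\left(\frac{J(F)+\omega}{\Phi(S)}\right)^{1/2}.$$
The function $\Phi$ does not depend on $F$. The number $\eta$ is small when the Gaussian part costs much more to fit than $F$, and much more than any one of its degrees of freedom. This happens in a wide range of problems.

**Proposition 3.1.** *Fix $L$ and $S$. Draw the inputs independently from a fixed law on the unit ball, and let $F=[f_*(x_1)\cdots f_*(x_M)]$. Let $M\to\infty$ and $\lambda\to0$. Then $\eta\to0$ in probability in each of the following cases.*

*(a) $Q=I$, $f_*$ is square integrable, and $\Phi(S)$ stays bounded away from zero.*

*(b) $Q=I$, $f_*$ is a fixed network of depth at most $L$, and two independent inputs satisfy $\mathbb P(|x-x'|\le t)=O(t^k)$ for some $k>6$.*

*(c) $f_*$ is as in (b), the support of the input law contains a line segment, and $Q_{ij}=\mathbb E_u[\sigma(u^T\tilde x_i)\sigma(u^T\tilde x_j)]$. Here $\tilde x=(x,1)$ and $u$ is uniform on the unit sphere.*

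Case (a) corresponds to a fixed $c$ in (2). In (b) and (c), $\lambda$ may vanish at any rate. Case (c) has no label noise: $Z$ is the output of an infinitely wide random teacher (Neal, 1996).

## 4 The last layer at a global minimum

In this section, $K$ denotes a constant that depends only on $S$, and in Theorem 4.1(i) also on $C$. It does not depend on the inputs, $M$, $D$, $L$, $\lambda$, $F$ or $Q$. The proofs appear in the appendix.

### 4.1 Networks of any depth

**Theorem 4.1.** *On positive definite matrices, $\Phi$ is concave and depends only on the eigenvalues. Suppose $\eta\le1$. At a global minimizer of (1), put $P=S^{-1/2}TS^{-1/2}$. Then:*

*(i) for every $C\succ0$,*
$$\mathbb E\Big[\Phi(C)-\Phi(S)-\tfrac12\operatorname{tr}\big((C-S)P\big)\Big]_+\le K\eta\,\Phi(S);$$

*(ii) $\mathbb E\|TS-ST\|_F\le K\sqrt\eta\,\Phi(S)$;*

*(iii) $\mathbb E\,[\,v_j^TTv_j/s_j^2-v_k^TTv_k/s_k^2\,]_+\le K\eta\,\Phi(S)$ whenever $s_j>s_k$;*

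*(iv) $\mathbb E|J(Y)-\Phi(S)|\le K\eta\,\Phi(S)$, and $\frac2LJ(Y)\le\operatorname{tr}T\le2J(Y)$.*

By (iv), at any fixed depth these errors are small relative to $T$. We note two consequences.

1. Part (i) says that $P/2$ is an approximate supergradient of $\Phi$. Suppose that $\eta\to0$ and that $\Phi/\Phi(S)$ converges pointwise to a function $\phi$ differentiable at $S$. Taking $C=S\pm tB$ for symmetric $B$, and then $t\to0$, gives
$$T/\Phi(S)\longrightarrow2\,S^{1/2}\,\nabla\phi(S)\,S^{1/2}\quad\text{in probability.}$$
The UFM identity $T=\sqrt c\,\Sigma^{1/2}$ has this form, with the potential $\sqrt c\operatorname{tr}C^{1/2}-nc/2$ evaluated at $\Sigma$. A real network has its own potential and evaluates it at $S$.

2. The easy part may carry almost all the variance of the targets. It is still absent from this law.

### 4.2 Networks with one hidden layer

For $L=2$, all global minimizers share the same Gram matrix (Lemma A.3). Let $\Gamma(S)$ be its expectation when the targets are $S^{1/2}Z$ alone. Because the inputs are arbitrary, the next result also covers a two-layer head on any frozen backbone.

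**Theorem 4.2.** *Let $L=2$.*

*(i) If $\eta\le1$, then $\lambda\,\mathbb E\|WW^T-\Gamma(S)\|_F\le K\sqrt\eta\,\Phi(S)$.*

*(ii) $\Gamma(S)=\sum_jw_jv_jv_j^T$, where $w_1/s_1\ge w_2/s_2\ge\dots\ge w_n/s_n$.*

*(iii) If $S'\succ0$ and $\Gamma(S')=\Gamma(S)\succ0$, then $S'=S$.*

For label noise, (iii) says that the matrix around which $WW^T$ concentrates determines the Bayes error covariance, provided it is nonsingular.

**Corollary 4.3.** *Fix $S$ and $L$. Suppose $\eta\to0$ in probability and $\mathrm{MSE}=O_P(\lambda\|W\|_F^2)$.*

*(i) If $L=2$ and $n=2$, then $\mathrm{NRC3}(S)\to0$ in probability.*

*(ii) If $L=2$, or if $L$ is arbitrary and $\mathrm{MSE}=o_P(\lambda\|W\|_F^2)$, then*
$$\mathrm{NRC3}(\Sigma)^{1/2}\ \ge\ \frac{\|\Sigma^{1/2}S-S\Sigma^{1/2}\|_F}{2\|S\|\,\|\Sigma^{1/2}\|_F}-o_P(1).$$

*In case (b) of Proposition 3.1, $\mathrm{MSE}=o_P(\lambda\|W\|_F^2)$ holds whenever $\lambda\le M^{-1-1/L}$.*

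With label noise, $\Sigma\to S+\operatorname{Cov}f_*(x)$. So in case (b) with small weight decay, NRC3 fails at every depth as soon as $\operatorname{Cov}f_*(x)$ and $S$ do not commute. In the other direction, if $\Sigma$ tends to a multiple of $S$, then (i) proves the original NRC3 for bivariate two-layer networks. The sign of the shift $-\sqrt\gamma I$ comes from Theorem 4.2(ii).

### 4.3 Two exactly solvable cases

Up to the training error, Theorems 4.1(iii) and 4.2(ii) place the eigenvalue ratios of a two-layer Gram matrix between those of $S^{1/2}$ and those of $S$. Neither exponent can be improved.

**Proposition 4.4.** *Let $L=2$, $Q=I$ and $M\to\infty$.*

*(i) Let $x=(\delta\zeta,\xi)$, where $\zeta$ has a fixed law on a unit ball and $\xi$ is uniform on a unit sphere of dimension $D'$. Suppose $D'/M\to\infty$, $\delta\to0$ and $\delta\sqrt M\to\infty$. Let $f_*$ be a fixed two-layer network of $\zeta$. For every $c>0$, with $\lambda=\sqrt{c/M}$,*
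$$M^{-1/2}\,WW^T\to(S^{1/2}-\sqrt c\,I)_+\quad\text{in probability.}$$

*(ii) Let $x_i=i/M$, and let $f_*$ be a fixed two-layer network. Every interpolant of minimum penalty satisfies*
$$\frac{WW^T}{\|W\|_F^2}\to\frac{\mathbb E[\varepsilon\varepsilon^T/|\varepsilon|]}{\mathbb E|\varepsilon|}\quad\text{in probability},\qquad\varepsilon\sim N(0,S).$$

Part (i) uses the spiked geometry familiar from benign overfitting (Bartlett et al., 2020) and yields the exact UFM formula with $S$. Part (ii) builds on the spline description of univariate networks (Savarese et al., 2019; Boursier and Flammarion, 2023; Nakhleh et al., 2024).

In (ii), with $s_1=1$ and $s_2$ small, the second eigenvalue is $O(s_2^2\log(1/s_2))$. Take $(s_1,s_2,s_3)=(1,t,t^2)$. The limiting eigenvalues then satisfy $(w_2-w_3)/(w_1-w_3)=o(t)$, whereas NRC3 with $S$ would give $t/(1+t)$. So Corollary 4.3(i) does not extend to $n=3$.

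## 5 Connection to generalization

Now let the examples be i.i.d., with $y=f_*(x)+\varepsilon$, where $\varepsilon\sim N(0,S)$ is independent of $x$ and $|f_*|\le B$. Write $\Sigma_\infty=\operatorname{Cov}(y)$. We keep $S$, $B$ and $\Sigma_\infty$ fixed. The input law, $f_*$, $\lambda$ and the architecture may change with $M$.

Let $f^-$ be a global minimizer of (1) with the $M$-th summand deleted. Then $(x,y)=(x_M,y_M)$ is an independent test example for $f^-$.

**Theorem 5.1.** *Consider any model $f=Wh_\theta(x)+b$, with $|\theta|^2$ in (1) replaced by any penalty that does not depend on the data. Assume that global minimizers exist. Suppose that for a fixed $c>0$, in probability,*
$$\lambda WW^T\to\sqrt c\,(\Sigma_\infty^{1/2}-\sqrt c\,I),\qquad\Sigma_{\rm res}\to cI.$$
*Then $\liminf_{M\to\infty}\mathbb E|y-f^-(x)|^2\ge\operatorname{tr}\Sigma_\infty$.*

The right side is the error of the best constant. Thus, on noisy data, the UFM can describe the global minimizers exactly only when they fail to generalize. The theorem uses the constants in (2); the normalized condition $\mathrm{NRC3}(\Sigma)\to0$ is weaker.

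With one hidden layer there is a quantitative statement. Define the *defect*
$$\mathrm{Def}(C)=1-\frac{\operatorname{tr}(C^{-1/2}T)}{\sqrt{n\,\mathrm{MSE}}},$$
which vanishes when (2) holds with $C$ in place of $\Sigma$. For a function $m$, let $N(m)$ be half the least penalty of a two-layer network that agrees with $m$ on the training inputs. For constant $m$, $N(m)=0$.

**Theorem 5.2.** *Let $L=2$, and let $(m,C)$ be either $(\mathbb Ey,\Sigma_\infty)$ or $(f_*,S)$. For every input law, every $M\ge2$ and every $\lambda>0$,*
$$\mathbb E\min\{1,|f^-(x)-m(x)|\}^{n+2}\le K\,\mathbb E\min\Big\{1,\ \mathrm{Def}(C)_++\frac{\lambda N(m)}{\sqrt{\mathrm{MSE}}}\Big\}+\frac K{\sqrt M},$$
*where $K$ depends only on $S$, $C$ and $B$.*

The constant does not deteriorate as the network approaches interpolation. Moreover, along a regularization path the Gram matrix alone suffices.

**Corollary 5.3.** *In the setting of Theorem 5.2, let $\rho=\rho_M>0$ satisfy $\rho N(m)\to0$ in probability. Suppose that for every $c>0$, the minimizers with $\lambda=\rho\sqrt c$ satisfy*
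$$\rho\,WW^T\to(C^{1/2}-\sqrt c\,I)_+\quad\text{in probability.}$$
*Then for every $0<c<\lambda_{\min}(C)$, we have $\Sigma_{\rm res}\to cI$ and $f^-(x)-m(x)\to0$ in probability.*

The same formula therefore has opposite meanings for the two covariances. With the target covariance, it forces a constant prediction on new inputs. With the noise covariance, it forces the Bayes prediction, even though the training error $nc$ can be far below the noise level. Proposition 4.4(i) is an instance of the second case.

## 6 Conclusion

Under end-to-end weight decay, the last layer reflects the covariance of the part of the targets that is costly to fit. The UFM makes all parts equally costly, which is why it produces the target covariance.

Our results concern global minimizers at unrestricted width, with a Gaussian costly part. They do not address gradient descent, NRC1 or NRC2, and Section 4 does not cover normalization layers. For $L\ge3$ we control $T$, and hence $WW^T$ only when the training error is comparatively small or white. A counterpart of Theorem 4.2(ii) for deep networks remains open.

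## A Supplementary lemmas

For matrices with $M$ columns, write $\langle U,V\rangle=M^{-1}\operatorname{tr}(UV^T)$ and $\|U\|_M^2=\langle U,U\rangle$. The value of $K$ may change from line to line.

**Lemma A.1.** *The minimum in (1) is attained, and every minimizer satisfies the following.*

*(i) $R\mathbf 1=0$, $\ \lambda WW^T=M^{-1}R(Y-R)^T$, and $T=M^{-1}RY^T$.*

*(ii) $\operatorname{tr}T\le2J(Y)\le L\operatorname{tr}T$.*

*(iii) For every $n\times n$ matrix $A$,*
$$J(AY)\le J(Y)+\tfrac12\operatorname{tr}[(A^TA-I)T]\le\max\{1,\|A\|^2\}\,J(Y).$$
*In particular, $J(OY)=J(Y)$ for orthogonal $O$.*

*(iv) $|\sqrt{J(Y)}-\sqrt{J(Y')}|\le\sqrt{J(Y-Y')}\le\|Y-Y'\|_M/\sqrt2$.*

*Proof.* In hidden layer $l$, multiply the incoming weights, the bias and the outgoing weights of neuron $j$ by $\sqrt{\alpha_j}$. The next preactivations on the training set and the penalty are affine in $\alpha\ge0$. By Carathéodory's theorem for cones, both can be preserved with at most $Md_{l+1}+1$ neurons, where $d_{l+1}$ is the next width. Working from the top layer down bounds all widths, and compactness gives a minimizer.

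(i) Stationarity in $b$ and $W$ gives $R\mathbf 1=0$ and $\lambda W=M^{-1}RH^T$, where $H$ is the feature matrix. Multiply by $W^T$ and use $WH=Y-R-b\mathbf 1^T$.

(ii) Scaling $(W_l,b_l)$ by $t$ and $W_{l+1}$ by $1/t$ preserves $f$. Hence $\|W_l\|_F^2+|b_l|^2=\|W_{l+1}\|_F^2$, where $W_L=W$. This gives $|\theta|^2\le(L-1)\|W\|_F^2$. Now use $2J(Y)=\operatorname{tr}T+\lambda|\theta|^2$.

(iii) Evaluate the objective for $AY$ at $(\theta,AW,Ab)$, and then apply (ii).

(iv) Two networks placed side by side compute the sum of their outputs, and their penalties add. The triangle inequality for the residuals shows that $\sqrt J$ is subadditive. It is even by (iii). The zero network gives the last bound. ∎

**Lemma A.2.** *Let $\chi\ge0$ satisfy $\chi(0)=0$ and $|\chi(Y)-\chi(Y')|\le\sqrt{J(Y-Y')}$. If $\eta\le1$, then*
$$\mathbb E\big|\chi(AY)^2-\mathbb E\chi(AS^{1/2}Z)^2\big|\le K\eta\,\Phi(S),$$
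*where $K$ depends only on $S$ and an upper bound for $\|A\|$.*

*Proof.* Write $Z=GQ^{1/2}$ with $G$ standard Gaussian, and let $X(G)=\chi(AS^{1/2}GQ^{1/2})$ have median $\mu$. By Lemma A.1(iii), moving $G$ by at most $t$ in Frobenius norm changes $X$ by at most $\max\{1,\|A\|s_1t\}\sqrt\omega$.

By Gaussian isoperimetry, the $t$-neighborhood of a set of probability at least $1/2$ has probability at least $1-\frac12e^{-t^2/2}$ (Ledoux and Talagrand, 1991). Applying this to $\{X\le\mu\}$ and $\{X\ge\mu\}$ gives $\mathbb E(X-\mu)^2\le K\omega$.

Also $|\chi(AY)-X|^2\le J(AF)\le KJ(F)$ and $\mu^2\le2\mathbb EX^2\le K\Phi(S)$. Thus $X$ and $\chi(AY)$ both lie within $K\eta\sqrt{\Phi(S)}$ of $\mu$ in $L^2$. Their squares therefore lie within $K\eta\,\Phi(S)$ of $\mu^2$ in $L^1$. ∎

For $L=2$, let $N(V)$ be half the least penalty of a network with outputs $V$ on the training inputs, and let
$$\mathcal K=\Big\{R:\ R\mathbf 1=0,\ \ \Big|\frac1M\sum_ir_i\,\sigma(u^T\tilde x_i)\Big|\le\lambda\ \text{ for all }|u|\le1\Big\}.$$

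**Lemma A.3.** *Let $L=2$. Then $\lambda N$ is the support function of $\mathcal K$, and*
$$J(Y)=\max_{R\in\mathcal K}\ \langle R,Y\rangle-\tfrac12\|R\|_M^2.\tag{3}$$
*The residual of every minimizer is the unique maximizer in (3), so $WW^T$ is unique. The residuals for $Y$ and $Y'$ satisfy*
$$\|R-R'\|_M^2\le\langle R-R',Y-Y'\rangle,\qquad\|R-R'\|_M^2\le\tfrac83J(Y-Y').\tag{4}$$

*Proof.* Rescaling each neuron shows that $N(V)$ is the least value of $\sum_j|a_j||u_j|$ over representations $b+\sum_ja_j\sigma(u_j^T\tilde x)$ of $V$. So $N$ is the gauge of the sum of a compact symmetric convex set and the subspace of constant outputs. The polar of that sum is $\mathcal K/\lambda$.

Since $J(Y)=\min_V\frac12\|Y-V\|_M^2+\lambda N(V)$, Moreau's decomposition gives (3) and identifies $R$ with the projection of $Y$ onto $\mathcal K$. Lemma A.1(i) then determines $WW^T$.

The first inequality in (4) holds for every projection onto a closed convex set. Since $(R-R')/2\in\mathcal K$, formula (3) gives
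$$\langle R-R',Y-Y'\rangle\le2J(Y-Y')+\tfrac14\|R-R'\|_M^2,$$
and the second inequality follows. ∎

## B Proof of proposition 3.1

Constants in this appendix may depend on $L$, $S$, $f_*$ and the input law.

**Preliminaries.** Let $\mathcal A\subset\mathbb R^M$ be the convex hull of the vectors $\pm(\sigma(u^T\tilde x_i))_i$ with $|u|\le1$. Each element of $\mathcal A$ is computed by a two-layer network whose layers have norm at most one. The identity $t=\sigma(t)-\sigma(-t)$ extends this network to depth $L$ without further biases. Scaling every layer by $a^{1/L}$, we obtain:
$$\text{each vector in }a\mathcal A\text{ is computed at depth }L\text{ with penalty at most }Ka^{2/L}.\tag{5}$$

For $\varrho\ge1$, let $\mathcal F_l$ consist of the functions $w^Th_{l-1}+a$ with $|w|^2+a^2\le1$ and $|\theta|\le\varrho$. By homogeneity and Cauchy–Schwarz, every element of $\mathcal F_{l+1}$ has the form
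$$a+\sum_jc_j\,\sigma(\varphi_j),\qquad|a|\le1,\quad\sum_j|c_j|\le\varrho,\quad\varphi_j\in\mathcal F_l.\tag{6}$$

**Case (a).** We have $\omega\le1/(2M)$. Approximate $f_*$ in $L^2$ by a fixed network. Since $\lambda\to0$, the law of large numbers shows that $J(F)\to0$.

**Case (b), step 1: interpolation.** Let $q=\min_{i\ne j}|x_i-x_j|$ and $a=\sqrt{2\log(2M)}/q$. Let $r\in\mathbb R^M$ satisfy $|\sum_jr_j\sigma(u^T\tilde x_j)|\le1$ for all $|u|\le1$.

For a unit vector $e\in\mathbb R^D$, put $p(t)=\sum_jr_j\sigma(e^Tx_j-t)$. Then $|p|\le\sqrt5$ on $[-2,2]$, $|p'(-2)|\le1$, $p$ vanishes on $[1,\infty)$, and $p''=\sum_jr_j\delta_{e^Tx_j}$. Two integrations by parts give
$$\Big|\sum_jr_j\exp(\mathrm i\tau e^Tx_j)\Big|\le1+\sqrt5|\tau|+\tau^2\Big|\int_{-2}^2\exp(\mathrm i\tau t)\,p(t)\,dt\Big|.$$
By Plancherel's theorem, the square of the left side has integral at most $K\Omega(1+\Omega^3)$ over $[0,\Omega]$. Hence, for every $\xi\in\mathbb R^D$,
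$$\frac1a\int_a^{2a}\Big|\sum_jr_j\exp(\mathrm is\,\xi^Tx_j)\Big|^2ds\le K(1+a^3|\xi|^3).$$

Average over $\xi\sim N(0,I)$. The integrand becomes the quadratic form of the matrix $\exp(-s^2|x_i-x_j|^2/2)$. Its off-diagonal entries are at most $1/(2M)$, so the form is at least $|r|^2/2$. Therefore $|r|^2\le\beta:=K(1+a^3)$.

By polarity, $\mathcal A$ contains the ball of radius $\beta^{-1/2}$. Applying (5) to each row,
$$\text{every }V\in\mathbb R^{n\times M}\text{ is interpolated with penalty at most }K(\beta\|V\|_F^2)^{1/L}.\tag{7}$$
A union bound gives $1/q=O_P(M^{2/k})$. Since $k>6$, we have $\beta=o_P(M)$.

**Case (b), step 2: the noise is costly.** Let $g=v_1^TZ$ and $\mathcal G_l=\mathbb E\sup_{\varphi\in\mathcal F_l}|\sum_ig_i\varphi(x_i)|$. Then $\mathcal G_1\le\sqrt{2M}$. Since $\sigma$ is 1-Lipschitz and $0\in\mathcal F_l$, the Sudakov–Fernique comparison and (6) give $\mathcal G_{l+1}\le2\varrho\,\mathcal G_l+\sqrt M$. Thus $\mathcal G_L\le K\varrho^{L-1}\sqrt M$. By Jensen's inequality, the same bound holds when $g$ is replaced by $g^\circ$, the vector $g$ minus its sample mean.

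Take $\varrho^L=\kappa\sqrt M$ for a small constant $\kappa$. For large $M$, with probability at least $1/2$,
$$\|g^\circ\|_M\ge\tfrac12,\qquad|\langle g^\circ,\varphi\rangle|\le s_1/8\quad\text{for all }\varphi\in\varrho\mathcal F_L.$$
On this event, consider a network with penalty at most $\varrho^2$ and targets $S^{1/2}Z$. It satisfies $\langle g^\circ,v_1^TR\rangle\ge s_1\|g^\circ\|_M^2-s_1/8$, and so $\|R\|_M\ge s_1/4$. Therefore
$$\Phi(S)\ge K^{-1}\min\{1,\lambda M^{1/L}\}.\tag{8}$$

Finally, $J(F)\le K\lambda$, and (7) gives $\omega\le\min\{1/(2M),K\lambda\beta^{1/L}\}$. Hence
$$\eta^2\le K\big(\lambda+M^{-1}+(1+\beta^{1/L})M^{-1/L}\big)\to0.$$

**Case (c).** If $|v|\le1$, the vector $v^TQ^{1/2}$ has entries $\mathbb E_u[\alpha(u)\sigma(u^T\tilde x_i)]$ for some $\alpha$ with $\mathbb E\alpha^2\le1$. It therefore lies in $\mathcal A$, and (5) gives $J(F)+\omega\le K\lambda$. By Fatou's lemma, it suffices to show that $J(S^{1/2}Z)/\lambda\to\infty$ almost surely.

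The columns of $Z$ are values of the continuous process $z(x)=\int\sigma(u^T\tilde x)\,d\mathcal B(u)$, where $\mathcal B$ is $\mathbb R^n$-valued white noise on the sphere. Along the segment in the support, disjoint intervals contain the kinks of disjoint sets of neurons. So the derivative of each coordinate of $z$ has the increments of a time-changed Brownian motion. It has infinite variation almost surely.

For a piecewise linear function $\varphi$ on the segment, let $\mathcal V(\varphi)$ be its Lipschitz constant plus the total variation of $\varphi'$. Each concave kink of $\sigma(\varphi)$ is a kink of $\varphi$ of the same size. The signed sum of all kinks is at most twice the Lipschitz constant. Hence $\mathcal V(\sigma(\varphi))\le3\mathcal V(\varphi)$. By (6), $\mathcal V$ is bounded on networks of bounded penalty.

Suppose that $J(S^{1/2}Z)/\lambda$ is bounded along a subsequence. The minimizers then have bounded penalty and vanishing MSE. They are uniformly Lipschitz, so a further subsequence converges uniformly. The limit equals $S^{1/2}z$ on the support, and its derivative along the segment has finite variation. This is a contradiction. ∎

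## C Proof of theorem 4.1

Substituting $(C^{1/2}W,C^{1/2}b)$ for $(W,b)$ gives
$$J(C^{1/2}Z)=\min\ \tfrac12\operatorname{tr}\big[C(\lambda WW^T+\Sigma_{\rm res})\big]+\tfrac\lambda2|\theta|^2,$$
where the residuals are now computed for the targets $Z$. This is a minimum of affine functions of $C$, so $\Phi$ is concave. For orthogonal $O$, the matrix $O^TZ$ has the law of $Z$. Lemma A.1(iii) then gives $\Phi(OCO^T)=\Phi(C)$.

Part (iv) follows from Lemma A.1(ii) and Lemma A.2 with $\chi=\sqrt J$.

For (i), apply Lemma A.1(iii) with $A=C^{1/2}S^{-1/2}$:
$$J(AY)\le J(Y)+\tfrac12\operatorname{tr}[(C-S)P].$$
By Lemma A.2, $J(AY)$ and $J(Y)$ lie within $K\eta\,\Phi(S)$ in $L^1$ of $\Phi(C)$ and $\Phi(S)$, respectively. This proves (i).

Now let $O_t$ be the rotation by angle $t$ in the plane of $v_j$ and $v_k$, and take $C=O_tSO_t^T$. Then $\Phi(C)=\Phi(S)$ and $\|A\|\le s_1/s_n$. Writing $P_{jk}=v_j^TPv_k$,
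$$\operatorname{tr}[(C-S)P]=(s_j^2-s_k^2)\big[P_{jk}\sin2t-(P_{jj}-P_{kk})\sin^2t\big].$$
By (i), the negative part of this expression has expectation at most $K\eta\,\Phi(S)$, uniformly in $t$. The choice $t=\pi/2$ proves (iii).

Part (iv) gives $\mathbb E\|P\|\le K\Phi(S)$. The choices $t=\pm\sqrt\eta$ therefore yield
$$\mathbb E|(s_j^2-s_k^2)P_{jk}|\le K\sqrt\eta\,\Phi(S).$$
Since $v_j^T(ST-TS)v_k=s_js_k(s_j^2-s_k^2)P_{jk}$, part (ii) follows. ∎

## D Proof of theorem 4.2

**(i)** We treat $T$ and $\Sigma_{\rm res}$ separately. Let $A$ be symmetric with $\|A\|\le1$. Formula (3) gives the lower bound, and Lemma A.1 the upper bound, in
$$0\le J((I+tA)Y)-J(Y)-t\operatorname{tr}(AT)\le t^2J(Y).$$
Take $t=\sqrt\eta$ and apply Lemma A.2 to both values of $J$. Then $\operatorname{tr}(AT)$ lies within $K\sqrt\eta\,\Phi(S)$ in $L^1$ of a deterministic number. The same estimate holds, with the same number, when $F$ is replaced by $0$.

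For a unit vector $v$, the function $\chi(Y)=\frac12\|v^TR\|_M$ satisfies the hypothesis of Lemma A.2, by (4). So $v^T\Sigma_{\rm res}v$ lies within $K\eta\,\Phi(S)$ in $L^1$ of its mean for $F=0$. Finitely many choices of $A$ and $v$ determine $\lambda WW^T=T-\Sigma_{\rm res}$, which proves (i).

**(ii)** Uniqueness of the Gram matrix and orthogonal invariance give $\Gamma(OSO^T)=O\Gamma(S)O^T$. Taking sign changes for $O$ shows that $\Gamma(S)$ is diagonal in every eigenbasis of $S$. In particular, $s_j=s_k$ implies $w_j=w_k$.

Work in such a basis, and let $z_j$ be the rows of $Z$. For positive vectors $s$ and $s'$, not necessarily ordered, compare the targets with rows $s_jz_j$ and $s_j'z_j$. Write the residual rows as $s_ju_j$ and the fitted rows as $s_jp_j$, so that $u_j+p_j=z_j$. Use primes for the second problem. By Lemma A.1(i),
$$\alpha_j:=\lambda(WW^T)_{jj}/s_j=s_j\langle u_j,p_j\rangle.$$
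Because $p_j-p_j'=-(u_j-u_j')$,
$$\langle u_j,p_j'\rangle+\langle u_j',p_j\rangle=\langle u_j,p_j\rangle+\langle u_j',p_j'\rangle+\|u_j-u_j'\|_M^2.$$
The first inequality in (4) therefore reads
$$0\le\sum_j\langle s_ju_j-s_j'u_j',\ s_jp_j-s_j'p_j'\rangle=\sum_j\Big[(s_j-s_j')(\alpha_j-\alpha_j')-s_js_j'\|u_j-u_j'\|_M^2\Big].$$
Taking expectations,
$$\sum_j(s_j-s_j')\Big(\frac{w_j}{s_j}-\frac{w_j'}{s_j'}\Big)\ge0.\tag{9}$$
Let $s'$ be $s$ with entries $j$ and $k$ exchanged. Then $w'$ is $w$ with the same exchange, and (9) becomes $(s_j-s_k)(w_j/s_j-w_k/s_k)\ge0$.

**(iii)** If $\Gamma(S)\succ0$, then (ii) shows that $S$ and $\Gamma(S)$ have the same eigenspaces. The same holds for $S'$. In a common eigenbasis, (9) becomes $-\sum_jw_j(s_j-s_j')^2/(s_js_j')\ge0$. Hence $s=s'$. ∎

### D.1 Proof of corollary 4.3

Theorem 4.1(iv) and the hypothesis on MSE give $\Phi(S)=O_P(\lambda\|W\|_F^2)$. For $L=2$, Theorem 4.2(i) then gives $\|WW^T-\Gamma(S)\|_F=o_P(\|W\|_F^2)$.

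(i) If $s_1=s_2$, then $\Gamma(S)$ is a multiple of $I$ and the claim is immediate. Otherwise $w_2/w_1\in[0,s_2/s_1]$. This is exactly the range of $(s_2-\sqrt\gamma)/(s_1-\sqrt\gamma)$ for $\gamma\in[0,s_2^2]$.

(ii) Let $U=WW^T/\|WW^T\|_F$. Theorem 4.2 in the first case, and Theorem 4.1(ii) in the second, give $\|US-SU\|_F=o_P(1)$. The matrix $\Sigma^{1/2}-\sqrt\gamma I$ has Frobenius norm at most $\|\Sigma^{1/2}\|_F$, and its commutator with $S$ does not depend on $\gamma$. Since $U\mapsto US-SU$ is $2\|S\|$-Lipschitz, the bound follows.

For the last assertion, place a network that interpolates $R$ beside the minimizer. Optimality and (7) give
$$\mathrm{MSE}\le K\lambda(\beta M\,\mathrm{MSE})^{1/L}.$$
If $\lambda\le M^{-1-1/L}$, then $(M\,\mathrm{MSE})^{1-1/L}\le K(\beta/M)^{1/L}=o_P(1)$. Substituting back gives $\mathrm{MSE}=o_P(\lambda M^{1/L})$. By (8) and Theorem 4.1(iv), this is $o_P(\operatorname{tr}T)$, and hence $o_P(\lambda\|W\|_F^2)$. ∎

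## E Proof of proposition 4.4

**(i)** Work in an eigenbasis of $S$, and first let $F=0$. Put $\Lambda=\operatorname{diag}(\min\{s_j,\sqrt c\})$, and let $Z^\circ$ be $Z$ with its rows centered. Since $D'/M\to\infty$, the Gram matrix of the $\xi_i$ tends to $I$ in operator norm.

For a neuron $(v,u,a)$ of norm at most one, write
$$\sigma(\delta v^T\zeta_i+u^T\xi_i+a)=\sigma(a)+\delta\big[\sigma(v^T\zeta_i+a')-\sigma(a')\big]+e_i.$$
Here $a'$ is $a/\delta$ clipped to $[-1,1]$, and $|e_i|\le|u^T\xi_i|$. Sum each term against the columns of $Z^\circ$.

- The first term contributes zero.
- The second contributes $O_P(\delta\sqrt M)$ uniformly, by the bound on $\mathcal G_2$ in Appendix B.
- The third contributes at most $\|Z^\circ\|\,|e|\le(1+o_P(1))\sqrt M$.

Hence $(1-o_P(1))\Lambda Z^\circ\in\mathcal K$. Its value in (3) tends to $\operatorname{tr}(\Lambda S^{1/2})-\frac12\operatorname{tr}\Lambda^2$.

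For a matching network, choose $u_j$ with $u_j^T\xi_i=Z_{ji}$ for all $i$ and $|u_j|=(1+o_P(1))\sqrt M$. A bias of $\max_i|Z_{ji}|=o_P(\sqrt M)$ keeps this neuron active on the training set. Connect it to output $j$ with weight $s_j-\Lambda_{jj}$, and cancel the constant with $b$. After rescaling the neurons, the objective tends to $\frac12\operatorname{tr}\Lambda^2+\sqrt c\operatorname{tr}(S^{1/2}-\Lambda)$, which is the same number.

Strong concavity in (3) now gives $\|R-\Lambda Z\|_M\to0$. Since $J(F)=O(\lambda/\delta)\to0$, inequality (4) shows that this remains true with the signal present. By Lemma A.1(i),
$$\lambda WW^T\to\Lambda(S^{1/2}-\Lambda)=\sqrt c\,(S^{1/2}-\sqrt c\,I)_+.$$

**(ii)** For targets $V$ with columns $V_i$, let
$$N_0(V)=M\sum_{i=2}^{M-1}\sqrt{1+x_i^2}\ |V_{i+1}-2V_i+V_{i-1}|.$$
A neuron $\sigma(ux+a)$ with its kink at $t$ has norm $|u|\sqrt{1+t^2}$ and second differences $|u|(1/M-|x_i-t|)_+$. Hence $N_0(V)\le(1+1/M)N(V)$. The piecewise linear interpolant gives $N(V)\le N_0(V)+\sqrt2M|V_2-V_1|$.

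The signal has bounded cost. The law of large numbers for 2-dependent variables therefore gives, for each fixed $A$,
$$M^{-2}N(AY)\to c_0\,\mathbb E|A\varepsilon|,\qquad c_0=\sqrt6\int_0^1\sqrt{1+x^2}\,dx.$$
An interpolant of minimum penalty has $\|W\|_F^2=N(Y)$. As in Lemma A.1(iii),
$$N(AY)\le N(Y)+\tfrac12\operatorname{tr}[(A^TA-I)WW^T].$$
Take $A=I\pm tA_0$ with $A_0$ symmetric. Let $M\to\infty$ and then $t\to0$. This yields $M^{-2}\operatorname{tr}(A_0WW^T)\to c_0\,\mathbb E[\varepsilon^TA_0\varepsilon/|\varepsilon|]$. ∎

## F Proofs for section 5

Let $E$ be the matrix with columns $e_i=y_i-m(x_i)$, and put $\Delta=f^-(x_M)-m(x_M)$. Given $x_M$ and $f^-$, the vector $e_M$ is Gaussian with covariance $S$ and a mean of norm at most $2B$. Its conditional density is therefore bounded below on each bounded set. Also,
$$\mathbb E\big|\,\|C^{-1/2}E\|_M^2-n\big|\le K/\sqrt M.$$

### F.1 Proof of theorem 5.1

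Take $m=\mathbb Ey$ and $A=\sqrt c\,\Sigma_\infty^{-1/2}$. Lemma A.1(i) uses only the last layer, so $M^{-1}RE^T=T$. Hence
$$\|R-AE\|_M^2=\mathrm{MSE}-2\operatorname{tr}(AT)+\|AE\|_M^2\to nc-2nc+nc=0.$$
Permute the data at random before selecting the minimizer. This preserves the hypotheses and makes the triples $(x_i,y_i,r_i)$ exchangeable. Thus $r_M-Ae_M\to0$ in probability.

The network $f^-$ minimizes the objective without the last summand. The full minimizer can therefore do no worse than $f^-$ on that summand:
$$|r_M|\le|y_M-f^-(x_M)|=|e_M-\Delta|.$$

Fix $\delta>0$. Let $a=\lambda_{\min}(A)$ and $\tau=a\delta/(2+2a)$. On the event $\delta\le|\Delta|\le4B$, the conditional probability that $|e_M-\Delta|\le\tau$ is bounded below. When this also occurs,
$$|r_M-Ae_M|\ge a(\delta-\tau)-\tau=a\delta/2.$$
It follows that $\mathbb P(\delta\le|\Delta|\le4B)\to0$.

Recall that $|m-f_*|\le2B$. If $|\Delta|>4B$, then $|f^--f_*|\ge|m-f_*|$ at $x_M$. If $|\Delta|<\delta$, then $|f^--f_*|^2\ge|m-f_*|^2-4B\delta$ there. So the test error is at least
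$$\operatorname{tr}S+\mathbb E|m-f_*(x)|^2-4B\delta-o(1)=\operatorname{tr}\Sigma_\infty-4B\delta-o(1).$$
Let $\delta\to0$. ∎

### F.2 Proof of theorem 5.2

If $R=0$, then $W=0$ by Lemma A.1(i), and all the targets coincide. Thus $\mathrm{MSE}>0$ almost surely. Put $\tilde R=R\sqrt{n/\mathrm{MSE}}$.

Replace $y_M$ by $f^-(x_M)$. Then $f^-$ minimizes the full objective, and its last residual is zero. The first inequality in (4) gives
$$\tilde r_M^T(\Delta-e_M)\le0.\tag{10}$$

Suppose $\Delta\ne0$, and set $\ell=\min\{1,|\Delta|\}$ and $u=\Delta/|\Delta|$. Let $a_-\le a_+$ be the extreme eigenvalues of $C^{-1/2}$, and let $\tau=a_-/(12a_+)$. The event $|e_M-\ell u/2|\le\tau\ell$ has conditional probability at least $\ell^n/K$. On this event, the direction $u'$ of $\Delta-e_M$ satisfies $|u'-u|\le4\tau$. Therefore
$$u'^TC^{-1/2}e_M\ge\tfrac12a_-\ell-3a_+\tau\ell=\tfrac14a_-\ell.$$
Together with (10), this gives $|\tilde r_M-C^{-1/2}e_M|\ge a_-\ell/4$.

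The residuals are unique, so the triples $(x_i,y_i,r_i)$ are exchangeable. By Jensen's inequality,
$$\mathbb E\,\ell^{\,n+2}\le K\,\mathbb E\min\{1,\|\tilde R-C^{-1/2}E\|_M^2\}.$$
Finally, Lemmas A.1(i) and A.3 give $\langle R,C^{-1/2}E\rangle\ge\operatorname{tr}(C^{-1/2}T)-a_+\lambda N(m)$. Hence
$$\|\tilde R-C^{-1/2}E\|_M^2\le2n\,\mathrm{Def}(C)+\frac{2\sqrt n\,a_+\lambda N(m)}{\sqrt{\mathrm{MSE}}}+\big(\|C^{-1/2}E\|_M^2-n\big),$$
and the theorem follows. ∎

### F.3 Proof of corollary 5.3

Write $t=\sqrt c$, and let $J_t$ be the optimal value for $\lambda=\rho t$. It is concave in $t$, with supergradient $\rho\|W\|_F^2$. This supergradient is monotone in $t$, so its pointwise convergence may be integrated over compact intervals.

For every fixed $t_1$,
$$J_{t_1}\le\tfrac12\|E\|_M^2+\rho t_1N(m)=\tfrac12\operatorname{tr}C+o_P(1).$$
Integrate from $t$ to $t_1=\|C\|^{1/2}$. For $t^2<\lambda_{\min}(C)$, this gives
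$$J_t\le t\operatorname{tr}C^{1/2}-nt^2/2+o_P(1).\tag{11}$$
Consequently $\mathrm{MSE}=2J_t-2\lambda\|W\|_F^2\le nt^2+o_P(1)$.

First suppose $t^2<\lambda_{\min}(C)/4$. Pass to a subsequence along which the convergences hold almost surely, and let $X$ be a limit point of $\Sigma_{\rm res}-t^2I$. Then $\operatorname{tr}X\le0$. The corresponding limit of $M^{-1}RE^T=T+O(\lambda N(m))$ is $tC^{1/2}+X$. The joint second-moment matrix of $(r_i,e_i)$ is positive semidefinite, so
$$t^2I+X\succeq(tC^{1/2}+X)\,C^{-1}(tC^{1/2}+X).$$
With $A=\frac12I-tC^{-1/2}\succ0$, this implies $AX+XA\succeq0$. Testing on eigenvectors of $X$ shows that $X\succeq0$, and hence $X=0$. Thus $\Sigma_{\rm res}\to t^2I$ and $T\to tC^{1/2}$ in probability.

Now take any $t'>0$ with $t'^2<\lambda_{\min}(C)$. If $R_t$ is the residual at a small $t$ as above, then $(t'/t)R_t$ is feasible in (3) at $t'$. Its value tends to the upper bound in (11). By strong concavity, $\|R_{t'}-(t'/t)R_t\|_M\to0$. So the same limits hold at $t'$.

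In all cases $\mathrm{Def}(C)\to0$ and $\lambda N(m)/\sqrt{\mathrm{MSE}}\to0$ in probability. Theorem 5.2 completes the proof. ∎
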